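# On a Direct Proof of the Normal Cone Characterization of Highly Robust Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to an uncertain multiobjective linear program is highly robust efficient if it is efficient in every scenario. Assuming that the closed cone of improving directions of each scenario is acute, Dranichak and Wiecek showed that these are exactly the feasible points whose normal cone meets the strict polar of each such cone. We prove this theorem and its analogue for weak efficiency using only compactness and differentiation in one variable. Under acuteness, the required normal vector is the negative gradient of a sum of exponentials at its minimizer over the feasible directions. We also derive their lower bound set directly, for finitely many scenarios whose cones have an acute union. Finally, we show that polyhedrality of this union does not by itself guarantee a linear robust counterpart.

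*Keywords:* multiple objective programming, highly robust efficiency, normal cones, strict polars, acute cones

## 1. Introduction

When the costs of a multiobjective linear program (MOLP) are not known in advance, a cautious decision maker looks for a solution that remains efficient whichever costs occur. Bitran (1980) studied such solutions for interval data, and Ide & Schöbel (2016) compare them with other robustness concepts. This paper gives a short, self-contained proof of their geometric characterization by Dranichak & Wiecek (2019), hereafter DW. Result numbers refer to the manuscript version of DW.

For vectors, $\mathbf v\leqq\mathbf w$ and $\mathbf v<\mathbf w$ are meant componentwise, while $\mathbf v\le\mathbf w$ means $\mathbf v\leqq\mathbf w$ and $\mathbf v\ne\mathbf w$. The Euclidean norm is $\|\cdot\|$, and $\mathbf a_i$ and $\mathbf c_k$ denote rows of the matrices $\mathbf A$ and $\mathbf C$.

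Let $X=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\leqq\mathbf b\}$ be a nonempty polyhedron, with any sign constraints included in $\mathbf A$. A point $\mathbf x^*\in X$ is *efficient* for $\mathbf C\in\mathbb R^{p\times n}$ if no $\mathbf x\in X$ satisfies $\mathbf C\mathbf x\le\mathbf C\mathbf x^*$, and *weakly efficient* if none satisfies $\mathbf C\mathbf x<\mathbf C\mathbf x^*$. These points form the sets $\mathrm E(X,\mathbf C)$ and $\mathrm{wE}(X,\mathbf C)$. An uncertain MOLP is a family

$$\Big\{\min_{\mathbf x\in X}\ \mathbf C(\mathbf u)\mathbf x\Big\}_{\mathbf u\in U}\tag{1.1}$$

indexed by a nonempty set $U$ of scenarios. DW take $X$ bounded and $U$ finite and objective-wise. We impose such restrictions only where stated.

**Definition 1.1.** The *highly robust efficient* (HRE) set and the *highly robust weakly efficient* set of (1.1) are

$$\mathrm E(X,U):=\bigcap_{\mathbf u\in U}\mathrm E(X,\mathbf C(\mathbf u)),\qquad \mathrm{wE}(X,U):=\bigcap_{\mathbf u\in U}\mathrm{wE}(X,\mathbf C(\mathbf u)).$$

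The principal result of DW describes these sets through normal cones and strict polars. It appears as their Theorem 2.7 and Remark 3.6(ii), with Theorems 3.7 and 3.10 as consequences. Their proof has two ingredients. The first is the weighted sum theorem for MOLPs, quoted from Luc (2016, Theorem 4.2.6). It goes back to Arrow et al. (1953), Evans & Steuer (1973), and Isermann (1974), and is usually proved by duality or a theorem of the alternative. The second is an exact computation of the strict polars. That step draws on polar cone formulas (Sawaragi et al. 1985), a theorem on acute cones (Yu 1974), a description of relative interiors (Greer 1984), and Gordan's theorem.

The shortest other route known to us is to separate the feasible directions from the improving ones (cf. Klee 1955). Written out in full, it constructs a compact base of the improving cone, proves strict separation by minimizing a distance, and then needs separation of nonclosed convex sets for the weak case. In related work, Goberna et al. (2015) treat highly robust weak efficiency with uncertain constraints, and Rahimi & Soleimani-damaneh (2025) derive optimality conditions in Banach spaces by variational analysis.

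Our proof computes no polar or base, and it uses no duality, separation, or alternative theorem. It rests on one observation: *efficiency and acuteness together make $\sum_k\exp(\mathbf c_k\mathbf d)$ coercive on the cone of feasible directions.* The first-order condition at a minimizer is then the desired conclusion.

The exponential device is borrowed. Rogers (1994) obtains equivalent martingale measures from a minimizer of this kind. Borwein & Lewis (2006, Sections 2.1–2.2) prove Gordan's theorem from approximate critical points of the logarithm of such a sum, which they find by adding a small multiple of the norm (see also Hiriart-Urruty 1983). Our contribution is to run these arguments on the cone of feasible directions, where they replace both ingredients of the proof in DW.

Section 2 introduces the cones and carries out the minimization. Section 3 proves the characterization and then discusses the lower bound set, the robust counterpart, and acuteness. Section 4 concludes. The whole proof of the characterization consists of Lemma 2.1 and Theorem 3.1.

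## 2. Preliminary Results

### 2.1. On Improving and Feasible Directions

The *cones of improving directions* of $\mathbf C$ are

$$D_{\leqq}(\mathbf C):=\{\mathbf d:\mathbf C\mathbf d\leqq\mathbf 0\},\quad D_{\le}(\mathbf C):=\{\mathbf d:\mathbf C\mathbf d\le\mathbf 0\},\quad D_{<}(\mathbf C):=\{\mathbf d:\mathbf C\mathbf d<\mathbf 0\}.$$

Their unions over the matrices $\mathbf C(\mathbf u)$, $\mathbf u\in U$, are written $D_{\leqq}(U)$, $D_{\le}(U)$, and $D_<(U)$. By definition, $\mathbf x^*\in X$ is HRE exactly when $X-\mathbf x^*$ misses $D_\le(U)$.

The *polar* and *strict polar* of a cone $K$ are

$$K^+:=\{\mathbf y:\mathbf y^T\mathbf d\ge0\ \ \forall\,\mathbf d\in K\},\qquad K^{s+}:=\{\mathbf y:\mathbf y^T\mathbf d>0\ \ \forall\,\mathbf d\in K\setminus\{\mathbf 0\}\}.$$

In particular, $\emptyset^{s+}=\mathbb R^n$. The cone $K$ is *acute* if some $\mathbf h$ satisfies $\mathbf h^T\mathbf d>0$ for all nonzero $\mathbf d$ in its closure. Since $\mathbf C\mathbf d=\mathbf 0$ places both $\mathbf d$ and $-\mathbf d$ in $D_\leqq(\mathbf C)$,

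$$D_\leqq(\mathbf C)\text{ acute}\ \Longrightarrow\ \ker\mathbf C=\{\mathbf 0\}\ \Longrightarrow\ D_\leqq(\mathbf C)\setminus\{\mathbf 0\}=D_\le(\mathbf C).\tag{2.1}$$

At $\mathbf x^*\in X$, the *normal cone* and the *cone of feasible directions* are

$$N_X(\mathbf x^*):=\{\mathbf y:\mathbf y^T(\mathbf x-\mathbf x^*)\le0\ \ \forall\,\mathbf x\in X\},\qquad T:=\{\mathbf d:\mathbf a_i\mathbf d\le0\text{ whenever }\mathbf a_i\mathbf x^*=b_i\}.$$

The set $T$ is a closed convex cone containing $X-\mathbf x^*$. If $\mathbf d\in T$, then $\mathbf x^*+t\mathbf d\in X$ for small $t>0$, because the finitely many remaining constraints have slack. Hence $T$ misses $D_\le(\mathbf C)$ when $\mathbf x^*$ is efficient, and misses $D_<(\mathbf C)$ when $\mathbf x^*$ is weakly efficient.

### 2.2. On Exponential Weights

**Lemma 2.1.** *Let $\mathbf C\in\mathbb R^{p\times n}$.*

*(i) If $\mathbf x^*\in\mathrm E(X,\mathbf C)$ and $\ker\mathbf C=\{\mathbf 0\}$, then $-\mathbf C^T\boldsymbol\lambda\in N_X(\mathbf x^*)$ for some $\boldsymbol\lambda>\mathbf 0$.*

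*(ii) If $\mathbf x^*\in\mathrm{wE}(X,\mathbf C)$, then $-\mathbf C^T\boldsymbol\lambda\in N_X(\mathbf x^*)$ for some nonzero $\boldsymbol\lambda\geqq\mathbf 0$.*

*Proof.* Put $f(\mathbf d):=\sum_{k=1}^p e^{\mathbf c_k\mathbf d}$.

(i) For nonzero $\mathbf d\in T$, neither $\mathbf C\mathbf d=\mathbf 0$ nor $\mathbf C\mathbf d\le\mathbf 0$ holds, so $\max_k\mathbf c_k\mathbf d>0$. The unit vectors of $T$ form a compact set, so $f(\mathbf d)\ge e^{\alpha\|\mathbf d\|}$ on $T$ for some $\alpha>0$. Thus $f$ has a minimizer $\bar{\mathbf d}$ on $T$. For $\mathbf v\in X-\mathbf x^*$, the ray $\bar{\mathbf d}+t\mathbf v$, $t\ge0$, lies in $T$, and therefore

$$0\le\frac{d}{dt}f(\bar{\mathbf d}+t\mathbf v)\Big|_{t=0}=\sum_{k=1}^p e^{\mathbf c_k\bar{\mathbf d}}\,\mathbf c_k\mathbf v .$$

Take $\lambda_k:=e^{\mathbf c_k\bar{\mathbf d}}$.

(ii) Now $\max_k\mathbf c_k\mathbf d\ge0$ on $T$, so $f\ge1$ there. For $j=1,2,\dots$, let $\mathbf d^j$ minimize the coercive function $f(\mathbf d)+\|\mathbf d\|/j$ on $T$. For $\mathbf v\in X-\mathbf x^*$ and $t>0$, minimality and the triangle inequality give

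$$f(\mathbf d^j+t\mathbf v)-f(\mathbf d^j)\ge-t\|\mathbf v\|/j.$$

Divide by $tf(\mathbf d^j)$ and let $t\downarrow0$. Since $f(\mathbf d^j)\ge1$,

$$\sum_{k=1}^p\lambda^j_k\,\mathbf c_k\mathbf v\ge-\frac{\|\mathbf v\|}{j},\qquad\text{where }\lambda_k^j:=\frac{e^{\mathbf c_k\mathbf d^j}}{f(\mathbf d^j)}.\tag{2.2}$$

The vectors $\boldsymbol\lambda^j$ lie in the unit simplex and do not depend on $\mathbf v$. Take for $\boldsymbol\lambda$ any of their cluster points. □

## 3. Regarding Highly Robust Efficiency

### 3.1. The Characterization

Part (i) below is the theorem of DW. They state part (ii) under the assumption $\mathrm{cl}(D_<(\mathbf C(\mathbf u)))=D_\leqq(\mathbf C(\mathbf u))$ for all $\mathbf u$, which we do not need.

**Theorem 3.1.** *Let $\mathbf x^*\in X$.*

*(i) Suppose that $D_\leqq(\mathbf C(\mathbf u))$ is acute for every $\mathbf u\in U$. Then*

$$\mathbf x^*\in\mathrm E(X,U)\iff N_X(\mathbf x^*)\cap D^{s+}_\leqq(\mathbf C(\mathbf u))\ne\emptyset\ \text{ for every }\mathbf u\in U.$$

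*(ii) With no assumption on the cones,*

$$\mathbf x^*\in\mathrm{wE}(X,U)\iff N_X(\mathbf x^*)\cap D^{s+}_<(\mathbf C(\mathbf u))\ne\emptyset\ \text{ for every }\mathbf u\in U.$$

*Proof.* Fix $\mathbf u$ and write $\mathbf C=\mathbf C(\mathbf u)$. Let $D=D_\le(\mathbf C)$ in (i) and $D=D_<(\mathbf C)$ in (ii). In (i), (2.1) gives $\ker\mathbf C=\{\mathbf 0\}$ and $D^{s+}=D_\leqq^{s+}(\mathbf C)$. So in both cases we must show that $X-\mathbf x^*$ misses $D$ if and only if $N_X(\mathbf x^*)$ meets $D^{s+}$.

If $\mathbf y\in N_X(\mathbf x^*)\cap D^{s+}$, then $\mathbf y^T\mathbf d$ is nonpositive on $X-\mathbf x^*$ and positive on $D$, so these sets are disjoint. Conversely, if they are disjoint, the corresponding part of Lemma 2.1 gives $\mathbf y=-\mathbf C^T\boldsymbol\lambda\in N_X(\mathbf x^*)$. Then $\mathbf y^T\mathbf d=\boldsymbol\lambda^T(-\mathbf C\mathbf d)>0$ for every $\mathbf d\in D$. □

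Taking a single scenario gives Theorem 2.7 of DW. Their Theorems 3.7 and 3.10 are contained in the following.

**Corollary 3.2.** *Let $\mathbf x^*\in X$. If every $D_\leqq(\mathbf C(\mathbf u))$ is acute, then*

$$N_X(\mathbf x^*)\cap D_\leqq^{s+}(U)\ne\emptyset\ \Longrightarrow\ \mathbf x^*\in\mathrm E(X,U)\ \Longrightarrow\ N_X(\mathbf x^*)\cap\bigcup_{\mathbf u\in U}D_\leqq^{s+}(\mathbf C(\mathbf u))\ne\emptyset.$$

*With $D_<$ and $\mathrm{wE}$ in place of $D_\leqq$ and $\mathrm E$, both implications hold without acuteness.*

*Proof.* The strict polar of a union lies in the strict polar of each member, and $U\ne\emptyset$. Apply Theorem 3.1. □

**Example 3.3.** We use the data of Example 3.9 in DW:

$$X=\{\mathbf x\geqq\mathbf 0:-x_1+2x_2\le6,\ x_1+x_2\le6\},\quad \mathbf C(\mathbf u^1)=\begin{bmatrix}3&-9\\-1&9\end{bmatrix},\quad \mathbf C(\mathbf u^2)=\begin{bmatrix}3&-9\\-2&-1\end{bmatrix}.$$

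At $\mathbf x^*=(2,4)$, the cone $T$ is generated by $(-2,-1)$ and $(1,-1)$. Under $\mathbf u^1$, the minimizer of $f$ on $T$ is $\frac1{10}\ln\frac73\cdot(-2,-1)$. The weights are proportional to $(7,3)$, which gives the normal vector $(-18,36)$. Under $\mathbf u^2$, the minimizer is $\mathbf 0$, the weights are $(1,1)$, and the normal vector is $(-1,10)$. These two vectors certify that $\mathbf x^*$ is HRE.

### 3.2. The Lower Bound Set and the Robust Counterpart

DW deduce their lower bound set (Theorem 3.16) from the characterization and a formula for the strict polar of a union. It also follows from a direct comparison of improving directions. We quote one fact, Minkowski's theorem that the solution set of finitely many homogeneous weak linear inequalities is a finitely generated cone (Rockafellar 1970, Theorem 19.1). It is used only to show that the matrix in the statement exists.

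**Theorem 3.4.** *Let $U$ be finite and $D_\leqq(U)$ acute. There is a matrix $\widetilde{\mathbf C}$ with $D_\leqq^+(U)=\{-\widetilde{\mathbf C}^T\boldsymbol\lambda:\boldsymbol\lambda\geqq\mathbf 0\}$, and every such matrix satisfies $\mathrm E(X,\widetilde{\mathbf C})\subseteq\mathrm E(X,U)$. If $X$ is also bounded, then $\mathrm E(X,U)\neq\emptyset$.*

*Proof.* Each $D_\leqq(\mathbf C(\mathbf u))$ is finitely generated. So $D_\leqq^+(U)$ is described by finitely many inequalities and is itself finitely generated. This gives $\widetilde{\mathbf C}$.

Let $\mathbf h$ witness acuteness. Then $\mathbf h\in D_\leqq^+(U)$, so $\mathbf h=-\widetilde{\mathbf C}^T\boldsymbol\lambda$ for some $\boldsymbol\lambda$. Let $\mathbf d\in D_\le(U)$. We have $\widetilde{\mathbf C}\mathbf d\leqq\mathbf 0$ because the columns of $-\widetilde{\mathbf C}^T$ lie in the polar, and $\widetilde{\mathbf C}\mathbf d\ne\mathbf 0$ because $\mathbf h^T\mathbf d>0$. Hence $D_\le(U)\subseteq D_\le(\widetilde{\mathbf C})$, which proves the inclusion of efficient sets.

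If $X$ is bounded, the sum of the entries of $\widetilde{\mathbf C}\mathbf x$ has a minimizer on $X$, and it belongs to $\mathrm E(X,\widetilde{\mathbf C})$. □

Theorem 3.17 of the DW manuscript asserts that the HRE set is the efficient set of a deterministic MOLP whenever $D_\leqq(U)$ is polyhedral convex. This needs a further hypothesis, as the cost matrices of their Figure 1 show. We have not checked whether the journal version adds one, and we claim no priority for the observation.

**Example 3.5.** Let $X=[0,1]^2$, $\mathbf C(\mathbf u^1)=\mathrm{diag}(1,1)$, and $\mathbf C(\mathbf u^2)=\mathrm{diag}(-1,1)$. Then $D_\leqq(U)=\{\mathbf d:d_2\le0\}$ is polyhedral convex. The two efficient sets are $\{(0,0)\}$ and $\{(1,0)\}$, so the HRE set is empty. However, every deterministic MOLP on $X$ has an efficient solution. The polyhedral case of the manuscript's Corollary 3.19 fails for the same data.

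The next theorem identifies the missing hypothesis.

**Theorem 3.6.** *Suppose that $D_\leqq(U)=D_\leqq(\overline{\mathbf C})$ for a matrix $\overline{\mathbf C}$. If*

$$D_\le(U)\cap\ker\overline{\mathbf C}=\emptyset,\tag{3.1}$$

*in particular if $D_\leqq(U)$ is acute, then $\mathrm E(X,U)=\mathrm E(X,\overline{\mathbf C})$. If (3.1) fails, then this equality fails for some polytope $X$ in the nonnegative orthant.*

*Proof.* Let $\mathbf d\in D_\le(\overline{\mathbf C})$. Then $\mathbf C(\mathbf u)\mathbf d\leqq\mathbf 0$ for some $\mathbf u$. If $\mathbf C(\mathbf u)\mathbf d=\mathbf 0$, then $-\mathbf d\in D_\leqq(U)=D_\leqq(\overline{\mathbf C})$, which forces the contradiction $\overline{\mathbf C}\mathbf d=\mathbf 0$. Thus $D_\le(\overline{\mathbf C})\subseteq D_\le(U)$. Condition (3.1) gives the reverse inclusion, and hence equality of the efficient sets. Acuteness implies (3.1) by (2.1).

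If instead $\mathbf d\in D_\le(U)\cap\ker\overline{\mathbf C}$, let $X$ be a segment $[\mathbf x,\mathbf x+\mathbf d]$ in the nonnegative orthant. Then $\mathbf x$ is efficient for $\overline{\mathbf C}$ but is not HRE. □

### 3.3. Discussion of Acuteness

Acuteness cannot simply be deleted from Theorem 3.1(i): if $\mathbf C(\mathbf u)$ has a nontrivial kernel, then $D_\leqq^{s+}(\mathbf C(\mathbf u))$ is empty. It can be deleted once $D_\leqq$ is replaced by $D_\le$. The resulting statement follows from the classical weighted sum theorem and includes the HRE part of Remark 3.6(i) in DW. For completeness, we show that the same minimization yields it. The extra step is the norm-reduction argument used to prove the Frank–Wolfe theorem (Blum & Oettli 1972).

**Proposition 3.7.** *For $\mathbf x^*\in X$, the following are equivalent:*

*(a) $\mathbf x^*\in\mathrm E(X,U)$;*

*(b) for each $\mathbf u\in U$, there is $\boldsymbol\lambda>\mathbf 0$ with $-\mathbf C(\mathbf u)^T\boldsymbol\lambda\in N_X(\mathbf x^*)$;*

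*(c) for each $\mathbf u\in U$, $N_X(\mathbf x^*)\cap D_\le^{s+}(\mathbf C(\mathbf u))\ne\emptyset$.*

*Proof.* The implications (b) ⇒ (c) ⇒ (a) are the two sign checks in the proof of Theorem 3.1. Assume (a) and fix $\mathbf C=\mathbf C(\mathbf u)$. It suffices to show that the sequence $\mathbf d^j$ from Lemma 2.1(ii) is bounded, for then the weights in (2.2) stay away from zero.

Otherwise, along a subsequence, $\|\mathbf d^j\|\to\infty$ and $\mathbf d^j/\|\mathbf d^j\|\to\mathbf w\in T$. From $e^{\mathbf c_k\mathbf d^j}\le f(\mathbf d^j)\le f(\mathbf 0)$ we get $\mathbf C\mathbf w\leqq\mathbf 0$, so $\mathbf C\mathbf w=\mathbf 0$ by efficiency. For each constraint active at $\mathbf x^*$, either $\mathbf a_i\mathbf w=0$ or $\mathbf a_i\mathbf d^j\to-\infty$. Hence $\mathbf d^j-\mathbf w\in T$ for large $j$. This point has the same value of $f$ as $\mathbf d^j$. Its norm is eventually smaller, since $\mathbf w^T\mathbf d^j\to\infty$. This contradicts the choice of $\mathbf d^j$. □

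## 4. Conclusion

Under acuteness, the normal cone characterization of highly robust efficiency is the first-order condition of one smooth minimization problem per scenario. Acuteness and efficiency ensure that the minimum is attained, and the exponential function makes the weights positive. Adding a vanishing multiple of the norm gives the weak version with no assumption on the cones. The lower bound set for finitely many scenarios with an acute union, and the robust counterpart under (3.1), both reduce to inclusions between cones of improving directions. None of these results requires a formula for a strict polar.
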